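# Dimensionality in First-order Variable Elimination: A Square-root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order variable elimination raises a potential to the number of solutions of a constraint system. It needs this number to be determined by the constraints that the remaining logical variables satisfy. We ask how accurately this can hold when constraints may mention finitely many arbitrary relations.

For every finite relational signature and every $\gamma>0$, we prove that there are $k$ and $c>0$ with the following property. Suppose that, in a population of $N$ individuals, every count $D$ with at most $k$ parameters is determined by the constraints on those parameters to within $\min\{c\sqrt D,\,N^{-\gamma}D\}$. Then any $m$ observed individuals split the population into only $O(m^k)$ groups, and no relation encodes a long linear order. Paley graphs show that the order $\sqrt D$ is optimal. If the error is zero, tuples that satisfy the same constraints are related by an automorphism.

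## 1 Introduction

Probabilistic models of a population often come with facts that are known for certain, such as who shares a household or who has been in contact with whom. First-order variable elimination, proposed by Poole [Poo03] and formalized by de Salvo Braz, Roth and Amir [BRA], describes groups of individuals by equality constraints. It is natural to let constraints mention the known relations too, as in

$$\forall X_1,X_2,Y;\ \ contact(X_1,Y)\wedge contact(X_2,Y)\ \to\ \phi\big(linked(X_1,X_2),\,met(X_1,X_2,Y)\big).$$

Summing out $met$ makes $Y$ disappear and raises the resulting potential to the number of common contacts of $X_1$ and $X_2$. In [BRA] this exponent is called the *dimensionality* of the constraint system. The step remains lifted when the exponent can be read off from the constraints on $X_1,X_2$. Appendix A of [BRA] arranges this for equality by shattering. Later work studied the cost of such normalization [KP09], and allowed arbitrary constraints at the price of splitting groups as often as necessary [TFDB13].

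This paper asks what a population must look like for the exponent to be predictable, even approximately, from a finite vocabulary. We find a threshold at the size of sampling noise. Assume that counts $D$ with boundedly many parameters have relative error at most $N^{-\gamma}$.

- If their error is also a small enough multiple of $\sqrt D$, splitting on evidence is polynomial, whatever the relations and their arities (Theorem 3.1).
- If a large enough multiple of $\sqrt D$ is allowed and $\gamma<1/2$, splitting can be exponential (Section 2.2).

The closest earlier results concern exact counts. Cameron [Cam80] proved that a finite graph is homogeneous if the number of common neighbors of up to five vertices depends only on the subgraph they induce. Heinrich, Schneider and Schweitzer [HSS21] extended the classification to vertex-colored graphs. Anscombe, Macpherson, Steinhorn and Wolf [AMSW24] proved that a homogeneous graph arising as a limit of finite graphs with exact definable counts is stable, and conjectured this for all finite relational signatures. Their conjecture is the zero-error case of Theorem 3.2. Our contribution is to show, in every arity, that this rigidity persists up to square-root error and no further.

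Several tools are borrowed. Measuring independence by logarithms of cardinalities, and obtaining an independence theorem from a measure, follow Hrushovski [Hru12, Hru13]. Lemma A.2 uses the polynomial method for few-distance sets [DGS77]. Lemma B.2 is a form of hypergraph removal [Gow07, Tao07]. Lemmas B.3 and B.4 are counting analogues of results on trivial forking [Goo91, BFM24]. We prove all the versions we use.

## 2 Examples and motivation

### 2.1 Why the exponent matters

Let $F(\bar X,Y)$ be a constraint, and let $D_F(a)$ be the number of individuals $y$ with $F(a,y)$. Consider the parfactor with constraint $F$ on Boolean variables $p(\bar X)$ and $e(\bar X,Y)$ whose potential is $1$ when $p$ is true and $1/2$ otherwise. After $e$ is eliminated, the odds of $p(a)$ are $2^{D_F(a)}$.

An algorithm that treats $a$ and $b$ as interchangeable therefore errs, for one of them, by at least $|D_F(a)-D_F(b)|/2$ in the binary logarithm of the odds. This suggests the following requirement on a population of $N$ individuals.

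**Condition 2.1.** *For every constraint $F$, and all tuples $a,b$ of length at most $k$ that satisfy the same constraints,*

$$|D_F(a)-D_F(b)|\ \le\ \min\big\{c\sqrt{D_F(a)},\ N^{-\gamma}D_F(a)\big\}.$$

For $c\le1$, the first bound implies the second when $D_F(a)\ge N^{2\gamma}$, and forces equality when $D_F(a)<c^{-2}$. So the second bound matters only for counts between these values.

### 2.2 The two sides of the threshold

Take $n$ households with sizes between $n$ and $n+c\sqrt n/(2k)$, and let the known relation be that of sharing a household. For $\gamma<1/4$ and large $n$, Condition 2.1 holds, although the counts need not be exact. Observing $m$ individuals splits the population into at most $2m+1$ groups.

Now take the Paley graph on a prime $N\equiv1\pmod 4$, where two residues are adjacent if their difference is a nonzero square. Given $m$ vertices, each adjacency pattern to them is realized by $N/2^m\pm m\sqrt N$ other vertices [Bol01, Theorem 13.10]. Thus for every $k$ and $\gamma<1/2$, large Paley graphs satisfy Condition 2.1 with some $c=c(k)$. Yet $m\le\frac13\log_2N$ observed individuals create at least $2^m$ groups.

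### 2.3 The role of the signature

On $\mathbb F_2^{2n}$ with a symplectic form, counts are determined exactly by the values of the form and the linear dependencies among the parameters. Still, $m$ independent vectors create at least $2^m$ groups. Recording all dependencies takes relations of unbounded arity. So the number $k$ in our theorem must depend on the signature.

### 2.4 Outline of the argument

Bounded arity first rules out dependencies like these linear ones. Suppose that some relation nevertheless behaves randomly. Its counts then fluctuate by about $\sqrt D$. If the constraints predict counts more accurately than that, they must record the fluctuations, which forces many distinct constraint patterns to occur. Feeding those patterns back into the argument squares their number at the cost of boundedly many new parameters. A finite signature cannot support such doubly exponential growth.

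## 3 Formalization

### 3.1 Basic definitions

**Definition 3.1.** Let $\sigma$ be a finite relational signature with arities at most $r$, where $r\ge2$. A *population* is a finite $\sigma$-structure. A *constraint* is a Boolean combination of equalities and $\sigma$-atoms. Two tuples *agree* if they satisfy the same constraints. A population is *homogeneous* if agreeing tuples are always related by an automorphism.

**Definition 3.2.** The *cells* over a finite set $C$ of individuals are the minimal nonempty sets of individuals defined by constraints with constants from $C$. A structure is *$k$-local* if the indicator of every cell over every $C$ is an integer combination of indicators of cells over subsets of $C$ of size at most $k$.

Cells are the groups produced by splitting on the individuals in $C$. Their indicators are linearly independent. Hence a $k$-local structure has $O(m^k)$ cells over $m\ge1$ individuals, with a constant depending only on $\sigma$ and $k$.

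**Definition 3.3.** A *ladder* of length $n$ for a formula $R(\bar X,\bar Y)$ consists of tuples $a_i,b_j$, for $1\le i,j\le n$, such that $R(a_i,b_j)$ holds exactly when $i<j$. An infinite structure is *stable* if no formula has arbitrarily long ladders.

### 3.2 Main results

**Theorem 3.1.** *For every finite relational signature $\sigma$ and every $\gamma>0$ there are $k$ and $c>0$ such that every population satisfying Condition 2.1 has the following properties.*

1. *It is $k$-local, so any $m\ge1$ individuals split it into $O(m^k)$ cells.*
2. *No atomic formula has a ladder of length $k$.*
3. *If the differences in Condition 2.1 are all zero, it is homogeneous.*

We derive this from a limit form.

**Theorem 3.2.** *Let $M$ be an infinite nonprincipal ultraproduct of a sequence of populations, with nonstandard size $N$. Let $\gamma>0$ be standard. Suppose that for all constraints $F$ and all agreeing tuples $a,b$,*

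$$|D_F(a)-D_F(b)|\le\min\big\{o(1)\sqrt{D_F(a)},\ N^{-\gamma}D_F(a)\big\},$$

*where $o(1)$ denotes an infinitesimal. Then $M$ is stable, and is $k$-local for some $k$.*

### 3.3 Counting in the limit

From now on $M$ is as in Theorem 3.2, and $\varepsilon=N^{-\gamma}$. Sizes, sums and matrices are taken in the ultrapower of $\mathbb R$, where finite linear algebra holds by Łoś's theorem. Constants in $O(\cdot)$ are standard.

Since $D_F(a)=0$ forces $D_F(b)=0$, the structure $M$ has quantifier elimination. Over a finite set there are thus finitely many types of each sort, and each is definable.

We allow *imaginaries*, that is, names for classes of definable equivalence relations. Elements of $M$ itself are called *real*. The letters $a,b,x,y,\dots$ denote finite tuples of imaginaries, and $B,C$ denote finite sets of them. We write $a\equiv_Bb$, and call $a,b$ *conjugate*, if they have the same type over $B$. We identify the type of $a$ with its set of realizations $[a/B]$. Definable closure is written $\mathrm{dcl}$.

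Two facts are used throughout.

- **(F1)** If $a\equiv_Ba'$, then for every $b$ there is $b'$ with $ab\equiv_Ba'b'$.
- **(F2)** Sets defined by one formula with conjugate parameters have equal sizes up to a factor $1+O(\varepsilon)$. If they are subsets of $M$, their sizes also differ by $o(\sqrt{\text{size}})$.

For (F2), lift the parameters to real ones by (F1). Count real tuples one coordinate at a time. Count imaginaries through their real representatives, weighting each by the reciprocal of its class size.

**Definition 3.4.** A *scale* $\mathcal O$ is either the ring $\mathcal O_{\rm fin}$ of finite numbers, or the ring $\mathcal O_L=\{u:|u|\le L^{o(1)}\}$ for an infinite $L\le N^{O(1)}$.

- Members of $\mathcal O$, and sets whose size is in $\mathcal O$, are *small*.
- A number $u$ is *negligible* if $u=0$ or $1/u\notin\mathcal O$. We write $u\approx v$ if $u-v$ is negligible.
- A subset of $X$ is *negligible* if its proportion in $X$ is negligible, and *dense* otherwise.

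The quotient of $\mathcal O$ by $\approx$ is a field, and $\varepsilon$ is negligible. At scale $\mathcal O_L$, a number is negligible when its absolute value is at most $L^{-\beta}$ for some standard $\beta>0$.

Put $H(a/B)=\log|[a/B]|$. Let $h(a/B)$ be its class modulo the group generated by logarithms of small numbers $u\ge1$. By (F2),

$$h(ab/B)=h(a/B)+h(b/Ba),\qquad h(a/BC)\le h(a/B).$$

So $h$ obeys the usual rules of entropy. Put $I(a;b/B)=h(a/B)-h(a/Bb)$. Tuples $a_1,\dots,a_n$ are *independent* over $B$ if $h(a_1\dots a_n/B)=\sum_i h(a_i/B)$. For two tuples we write $a\perp_Bb$, which says that $[a/Bb]$ is dense in $[a/B]$. Every dense definable set contains a dense type over any larger parameter set, so independent conjugates always exist.

**Definition 3.5.** Given a type $X$ over $B$, intersect the finitely many $B$-definable equivalence relations on $X$ that have a small number of classes. The classes of this intersection are the *components* of $X$. The type is *connected* if it has one component.

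The number of components is small. They have nearly equal sizes by (F2), so each is dense.

The appendices prove the following result.

**Theorem 3.3.** *At scale $\mathcal O_{\rm fin}$ the following hold.*

1. *If $x,x'$ lie in one component over $B$, and $x\perp_By$ and $x'\perp_By$, then $x\equiv_{By}x'$.*
2. *For fixed $x$, the quantity $h(x/C)$ takes finitely many values as $C$ varies.*

### 3.4 Proofs of the main results

*Proof of Theorem 3.2.* Work at scale $\mathcal O_{\rm fin}$.

If $M$ is unstable, Ramsey's theorem and saturation give an indiscernible sequence $(a_i)$ with $a_0a_1\not\equiv a_1a_0$. The values $h(a_n/a_0\dots a_{n-1})$ are nonincreasing, so by Theorem 3.3(2) two consecutive ones are equal. For some $n$, the tuples $a_i$ with $i\ge n$ are therefore pairwise independent over $B=a_0\dots a_{n-1}$. There are finitely many components, so indiscernibility puts all these tuples in the same one. Theorem 3.3(1) gives $a_n\equiv_{Ba_{n+1}}a_{n+2}$, a contradiction.

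For locality, let $x$ be a real element and let $B\subseteq C$ be finite real sets. Suppose that $x\perp_BS$ for every $S\subseteq C$ with $|S|\le r$. Choose $x'\perp_BC$ in the component of $x$. By Theorem 3.3(1), $x'\equiv_{BS}x$ for all these $S$. Quantifier elimination gives $x'\equiv_Cx$, so $x\perp_BC$.

Start from $B=\emptyset$ and repeatedly add a set $S$ that lowers $h(x/B)$. By Theorem 3.3(2), we reach $x\perp_BC$ with $|B|$ bounded independently of $x$ and $C$.

By Theorem 3.3(1), the number of dense types over $C$ in $[x/B]$ is at most the number of components, which is bounded in terms of $|B|$. Each such type other than $[x/C]$ is excluded by one literal. So there is $B'\subseteq C$ of bounded size such that $[x/C]$ is the only dense type over $C$ in $[x/B']$. Then

$$1_{[x/C]}=1_{[x/B']}-\sum 1_{[x'/C]},$$

where every type in the sum has $h(x'/C)<h(x/C)$. Induction on the finitely many values of $h$ proves locality. □

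*Proof of Theorem 3.1.* Otherwise, choose for each $k$ a counterexample $A_k$ with $c=1/k$. Their sizes tend to infinity, since (1) and (3) hold when $|A_k|\le k$, and a ladder of length $k$ needs $|A_k|^r\ge k$. A nonprincipal ultraproduct $M$ of them satisfies the hypothesis of Theorem 3.2. It is stable, so almost all $A_k$ satisfy (2). It is also $k_0$-local for some $k_0$.

In $M$, the indicator of any constraint with at most $k_0+r$ parameters is an integer combination of indicators of constraints that each use at most $k_0$ of them. By quantifier elimination, the combination can be chosen to depend only on the agreement class of the parameters. These identities, and the lists of agreement classes that occur, are expressed by finitely many sentences. Hence they hold in almost all $A_k$.

In such an $A_k$, expand a cell over any tuple by multiplying its literals one at a time, applying the identities after each multiplication. This proves (1), with coefficients that depend only on the agreement class of the tuple.

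If the counts with at most $k$ parameters are exact, summing this expansion over all individuals shows that corresponding cells over agreeing tuples of any length have equal sizes. Every partial isomorphism can then be extended by any one individual, and hence to an automorphism. This proves (3). So almost no $A_k$ is a counterexample. □

## 4 Conclusion

Within a finite constraint vocabulary, and given a power saving in relative error, dimensionalities can be predicted to well below sampling noise only on populations where splitting on evidence is polynomial. The order of magnitude of this threshold is optimal.

The result concerns constraint processing, and does not say that every model on such a population has tractable inference. The constants $k$ and $c$ come from compactness and are not explicit. We also do not know whether the bound $N^{-\gamma}D$ can be removed from Condition 2.1.

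## A Mixing

Fix a scale. All averages and $L^2$ spaces use uniform probability measures.

An internal function $f$ is *tame over $B$* if its values are small and $f(a)\approx f(a')$ whenever $a\equiv_Ba'$. Tameness is preserved by sums and products. By (F2), it is also preserved by averaging one argument over a definable set, which may depend on the other arguments. A tame function with negligible mean square is negligible on every dense type.

We regard a tame function on $X\times Y$ as an operator $L^2(Y)\to L^2(X)$, and write $\|\cdot\|$ for the operator norm.

**Lemma A.1.** *If $g$ is tame, the eigenvalues of $K=gg^T$ fall into finitely many classes under $\approx$.*

*Proof.* The kernels of $K,K^2,\dots$ are tame. Modulo negligible functions, the tame kernels form a finite-dimensional space over the field $\mathcal O/{\approx}$. So the eigenvalues reduce to roots of one nonzero polynomial over that field. □

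**Lemma A.2.** *Let $X$ be a type over $B$ and let $f$ be tame over $B$ on $X\times Y$. Let $f^\circ$ be obtained by averaging the first argument over its component. Then $\|f-f^\circ\|\approx0$.*

*Proof.* Put $g=f-f^\circ$ and $K=gg^T$, with rows $K_x$. The function $\|K_x-K_{x'}\|_2^2$ is tame. Hence $\|K_x-K_{x'}\|_2\approx0$ defines a $B$-definable equivalence relation $x\sim x'$. Let $\kappa_1,\dots,\kappa_s$ represent the non-negligible values of this function modulo $\approx$.

Let $\Pi$ project onto the eigenspaces of $K$ with non-negligible eigenvalues. By Lemma A.1 those eigenvalues have a non-negligible lower bound. Since $\operatorname{tr}K$ is small, the rank $d$ of $\Pi$ is small. Also $K_x$ is the image under $g$ of a row of $g$, so $\|K_x-\Pi K_x\|_2\approx0$.

The matrix

$$P(x,x')=\prod_{j\le s}\Big(1-\frac{\|\Pi K_x-\Pi K_{x'}\|_2^2}{\kappa_j}\Big)$$

has rank at most $(d+2)^s$ and diagonal entries $1$. Its entries with $x\not\sim x'$ are bounded by some negligible $\eta>0$. Any at most $1/(2\eta)$ pairwise inequivalent elements index a diagonally dominant, hence invertible, submatrix. Since $1/\eta$ is not small, $\sim$ has at most $(d+2)^s$ classes.

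Thus $K_x$ is constant on each component, up to a negligible error in $L^2$. Its average over a component is zero. So every row is negligible, and $\|K\|\approx0$. □

**Lemma A.3.** *Let $X$ be a type over $B$.*

1. *If $[e/B]$ is small, every $Be$-definable subset of $X$ is a union of components.*
2. *If $X$ is connected, $P,Q\subseteq X$ are definable over $Bu$ and $Bw$ respectively, and $u\perp_Bw$, then $\Pr(P\cap Q)\approx\Pr(P)\Pr(Q)$.*

*Proof.* For (1), apply Lemma A.2 to the indicator $f$ of the family of conjugate subsets. Since $[e/B]$ is small, $(f-f^\circ)(\cdot,e)$ has negligible mean square. Every type over $Be$ in $X$ is dense, so this function is negligible everywhere. As $f$ takes only the values $0$ and $1$, it is constant on components.

For (2), write $P=P_u$. By Lemma A.2, the function $u'\mapsto\Pr(P_{u'}\cap Q)-\Pr(P_{u'})\Pr(Q)$ has negligible mean square on $[u/B]$. It is tame over $Bw$, and $[u/Bw]$ is dense. □

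By (1), adding parameters with a small type does not refine the components. In particular, a component becomes a connected type once its name is added to the base. Such additions do not affect $h$, and we make them freely. Definable images of connected types are connected, and a small connected type is a single point.

## B Independence

### B.1 Bounded arity

For $a=(a_1,\dots,a_t)$, let $a_{-i}$ omit the $i$th entry. A *cylinder average* over $B$ is a function

$$G(a)=\mathbb E_{w\in W}\prod_{i\le t}g_i(a_{-i},w),$$

where $W$ is $B$-definable and the $g_i$ are tame over $B$. Two tuples are *alike* over $B$ if every such $G$ takes values on them that differ negligibly.

**Lemma B.1.** *Let $a_1,\dots,a_t$ be independent over $B$. There are $a_i'\equiv_Ba_i$, with all $2t$ tuples independent over $B$, that have the following property. If $b_1,\dots,b_t$ are independent over $Ba'$ and $b_{-i}\equiv_{Ba'}a_{-i}$ for all $i$, then $a$ and $b$ are alike over $B$.*

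*Proof.* We use induction on $t$. For $t=1$, cylinder averages are constant.

For $t\ge2$, write $a=(x,z)$ with $z=a_t$. Choose $z'\perp_{Bx}z$ in the component of $z$ over $Bx$. Apply induction to $x$ over $B'=Bzz'$, obtaining $x'$, and put $a'=(x',z')$.

Given $b$, we may assume by (F1) that $b=(\tilde x,z)$. Then $\tilde x$ and $x$ are alike over $B'$. Also $(\tilde x,z')\equiv_B(x,z)$, and each of $z,z'$ is independent from $\tilde x$ over $B$. It suffices to show that $G(\tilde x,z)\approx G(\tilde x,z')$.

For a tuple $y$ of the sort of $x$, put

$$\xi^y_z(w)=\prod_{i<t}g_i(y_{-i},z,w).$$

Let $T_y:L^2(W)\to L^2([z/B])$ be the operator with these rows, and put

$$\Delta(y)=\|T_y(\xi^y_z-\xi^y_{z'})\|_2^2.$$

Expanding the square writes $\Delta$ as a signed sum of four cylinder averages over $B'$. Hence $\Delta(\tilde x)\approx\Delta(x)$.

Apply Lemma A.2 over $Bx$ to the kernel $\xi=\xi^x$ on $[z/Bx]\times W$. The function $z''\mapsto\|T_x(\xi_{z''}-\xi^\circ_{z''})\|_2^2$ has mean at most $\|\xi-\xi^\circ\|^2\,\|T_x\|_{HS}^2\approx0$, where $HS$ denotes the Hilbert–Schmidt norm. It is tame on a single type, so it is negligible everywhere. Since $\xi^\circ_z=\xi^\circ_{z'}$, we get $\Delta(x)\approx0$, and so $\Delta(\tilde x)\approx0$.

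Now put $T=T_{\tilde x}$ and $u=g_t(\tilde x,\cdot)$, so that $G(\tilde x,\cdot)=Tu$. By Lemma A.1 there is a polynomial $q$ with small coefficients such that $q(0)=0$ and $q\approx1$ on the non-negligible eigenvalues of $T^TT$. Put $u_1=q(T^TT)u$.

We have $u_1=T^Tv$ with $\|v\|_2$ small. Therefore

$$|Tu_1(z)-Tu_1(z')|\le\|v\|_2\,\Delta(\tilde x)^{1/2}\approx0.$$

The remainder $T(u-u_1)$ is tame over $B\tilde x$ and has negligible norm. It is negligible at $z$ and $z'$, whose types over $B\tilde x$ are dense. □

**Lemma B.2.** *If every $r$ of the tuples $a_1,\dots,a_n$ are independent over $B$, where $n\ge r$, then all of them are.*

*Proof.* We first prove, by induction on $t$, the following claim. If every $t$ of the tuples are independent, there is an independent family $b$ with $b_S\equiv_Ba_S$ for all $|S|\le t$. The case $t=1$ is immediate.

For each $S$ of size $t$, take $a'_S$ from Lemma B.1. Choose it independent over $Ba_S$ from $a$ and from the earlier choices. Let $U$ consist of all the $a'_S$. Then $U\perp_Ba$. Induction over $BU$ gives a family $b$, independent over $BU$, whose subfamilies of size $t-1$ have the same types over $BU$ as those of $a$. For any such family, $b_S$ and $a_S$ are alike over $B$.

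We now correct the sets $S$ one at a time. Let $w_0$ consist of $U$ and the $b_i$ with $i\notin S$, so that $b_S\perp_Bw_0$. Consider the cylinder average

$$G(y)=\Pr_{w\in[w_0/B]}\big[(y_{-i},w)\equiv_B((b_S)_{-i},w_0)\text{ for all }i\in S\big].$$

It is non-negligible at $b_S$, and hence at $a_S$. By (F1) there is $y\equiv_Ba_S$ with $y\perp_Bw_0$ and $y_{-i}\equiv_{Bw_0}(b_S)_{-i}$ for all $i$.

Replace $b_S$ by $y$. The family remains independent over $BU$. Every other set of at most $t$ indices meets $S$ in a proper subset, so its type over $BU$ is preserved. This proves the claim.

If $B$ and the $a_i$ are real, take $t=r$. Quantifier elimination gives $b\equiv_Ba$, so $a$ is independent.

In general, first replace $B$ by a real tuple that defines it and is independent from $a$ over $B$. Then replace each $a_i$ in turn by a real tuple that defines it and is independent from all the other tuples over $Ba_i$. Neither replacement changes $\sum_{i\in S}h(a_i/B)-h(a_S/B)$ for any $S$. □

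### B.2 Finite weight

A *frame* specifies a scale and the tuples and bases allowed. At $\mathcal O_{\rm fin}$, everything is allowed. At $\mathcal O_L$, we fix a set $B_0$, allow the tuples $a$ with $|[a/B_0]|\le L^{O(1)}$, and allow the bases obtained by adding such tuples to $B_0$. In the latter case we identify $h$ with the standard part of $H/\log L$.

A frame has *finite weight* if, whenever $x\not\perp_By$, there is $n$ such that no $n$ conjugates of $y$ over $Bx$ are independent over $B$. Independent conjugates satisfy

$$h(x/B)\ \ge\ I(x;y_1\dots y_n/B)\ \ge\ n\,I(x;y/B).\tag{1}$$

Thus every frame at scale $\mathcal O_L$ has finite weight.

**Lemma B.3.** *In a frame of finite weight, pairwise independent tuples are independent.*

*Proof.* By Lemma B.2, a minimal dependent family has at most $r$ members. Take a largest one, $(a_0,\dots,a_j)$, and suppose that $j\ge2$. Put $u=(a_1,\dots,a_j)$.

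Take many conjugates $u^1,\dots,u^n$ of $u$ over $Ba_0$, independent over $Ba_0$. By finite weight they are dependent over $B$. Choose a minimal dependent subfamily of their entries.

Any proper part of $u^i$ is independent from $a_0$ over $B$, and hence from all the other copies. The chosen subfamily therefore consists of whole copies. It contains at least two, since each copy is an independent family. Its size is at least $2j>j+1$, a contradiction. □

**Lemma B.4.** *In a frame of finite weight, for all $x,y,B$ there is $w\equiv_Bx$ with $h(x/By)=h(x/Bw)$. In particular, $h(x/By)$ takes finitely many values as $y$ varies.*

*Proof.* We omit $B$. A *walk* of length $m$ is a sequence $z_0,\dots,z_m$ such that:

- consecutive pairs have alternately the types of $(x,y)$ and $(y,x)$, starting with either;
- $z_{i+1}\perp_{z_i}z_0\dots z_{i-1}$ for all $i$.

Walks of every length exist, and subwalks and reversals of walks are walks.

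First, if $I(x;y)>0$, there are arbitrarily long walks with dependent ends. Given one, take many independent copies of it over its last entry. By finite weight and Lemma B.3, two copies have dependent first entries. Joining those two doubles the length.

Let $\theta_m$ be the maximum of $I(z_0;z_m)$ over walks of length $m$. It is nonincreasing, by the data processing inequality, and it takes finitely many values, since there are finitely many types of pairs. So it equals some $\theta$ for all $m\ge m_0$.

Choose a subwalk of a long optimal walk that has even length $m>m_0$ and, by (F1), starts with $(x,y)$. Its last entry $w$ is conjugate to $x$, and $I(x;w)=I(y;w)=\theta$. Also $I(w;x/y)=0$. The chain rule then gives $I(w;y/x)=0$.

Suppose that $I(x;y/w)>0$. Over $w$, take a walk $z_0,\dots,z_n$ with $n\ge m_0$ and $I(z_0;z_n/w)>0$. For each $i$,

$$h(z_{i+1}/wz_0\dots z_i)=h(z_{i+1}/wz_i)=h(z_{i+1}/z_i).$$

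So this is also a walk without $w$ in the base, and $I(w;z_n/z_0)=0$. Consequently

$$I(z_0;z_n)=I(w;z_n)+I(z_0;z_n/w)>\theta,$$

a contradiction. Hence $I(x;y/w)=0$, and $I(x;y)=I(x;yw)=I(x;w)$. □

## C Stationarity

Fix a frame at scale $\mathcal O_L$. A connected type is *stationary* if it contains only one dense type over each larger base. Equivalently, each of its definable subsets is negligible or has negligible complement. Definable images of stationary types are stationary, by (F2).

**Theorem C.1.** *Every connected type in the frame is stationary.*

### C.1 Reductions

**Lemma C.1.** *Let $X$ be connected over $B$, and let $X\to\bar X$ be a $B$-definable surjection with small fibers. If $\bar X$ is stationary, so is $X$.*

*Proof.* Let $P_u\subseteq X$ be definable over $Bu$. Choose $\bar x\in\bar X$ with $\bar x\perp_Bu$. Then choose $u'\perp_{B\bar x}u$ in the component of $u$ over $B\bar x$. The tuples $u,u',\bar x$ are independent over $B$.

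By Lemma A.3(1), $P_u$ and $P_{u'}$ coincide on the fiber of $\bar x$. Since $\bar X$ is stationary, they coincide on all but a negligible set of fibers. Lemma A.3(2) gives

$$\Pr(P_u)\approx\Pr(P_u\cap P_{u'})\approx\Pr(P_u)^2.$$

So $\Pr(P_u)\approx0$ or $\Pr(P_u)\approx1$. □

A *split pair* consists of two connected types over a common base whose product contains two dense types. By Lemma A.3(1), neither member is small.

**Lemma C.2.** *Let $X$ be connected over $B$, and let $Y$ be a $B$-definable set in the frame. Suppose that over no base containing $B$ is there a split pair $(X',Y')$ with $X'$ dense in $X$ and $Y'\subseteq Y$. Then $X$ contains only one dense type over $BC$, for every finite $C\subseteq Y$.*

*Proof.* We add the elements of $C$ one at a time, showing that the dense type remains unique and connected. Let $y$ be the next element, and name its component. Since there is no split pair, $X$ has a unique dense type $X_1$ over $By$.

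Take $x_0\in X_1$, and let $S_y$ be its component over $By$. Choose $y'\perp_{Bx_0}y$ in the component of $y$ over $Bx_0$. Let $S_{y'}$ be the corresponding component of $x_0$ over $By'$.

If $x\in X$ is independent from $x_0yy'$, then $(x,y)$ and $(x,y')$ have dense types in the same product of components over $Bx_0$. Since there is no split pair, these types are equal. Hence $S_y$ and $S_{y'}$ differ negligibly.

The names of these two sets have small types over $By$ and $By'$ respectively, and $y\perp_By'$. Lemma A.3(2) gives $\Pr(S_y)\approx\Pr(S_y)^2$. Thus $\Pr(S_y)\approx1$, and $X_1$ is connected. □

We next identify the variables over which counts are accurate. If $L=N^{o(1)}$, call every tuple in the frame *basic*. Otherwise, call the real elements basic. In either case:

- every tuple in the frame is in the definable closure of finitely many basic tuples;
- conjugate definable sets of basic tuples in the frame have sizes differing by $o(\sqrt{\text{size}})$.

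When $L=N^{o(1)}$, the second assertion holds because (F2) makes the sizes differ by less than $1$.

Call a connected type $X$ over $B$ *free* if it is not small, its distinct elements are independent over $B$, and

$$h(x/C)\in\{0,\ h(x/B)\}\qquad\text{for all }x\in X\text{ and all bases }C\supseteq B.$$

By Lemma B.3, distinct elements of $X$ that are each independent from $C$ are jointly independent with $C$. In particular, dense connected subtypes of $X$ over larger bases are free.

**Lemma C.3.** *If Theorem C.1 fails, there is a nonstationary free type that is a definable image of a type of basic tuples.*

*Proof.* Suppose first that all connected types of basic tuples are stationary. We show by induction on length that the same holds for finite sequences of basic tuples.

Let $[ab/B]$ be connected, with $b$ basic, and let $e$ name the component of $b$ over $Ba$. The type $[a/B]$ is stationary by induction, so $[ae/B]$ is stationary by Lemma C.1. Given two realizations of $[ab/B]$ independent from $C$, we may therefore assume by (F1) that they share $a$ and $e$. They then have the same type over $C$, since $[b/Bae]$ is stationary.

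After naming a component, any connected type is an image of a connected type of such sequences, by Lemma A.3(1). So Theorem C.1 would hold. Hence some basic tuple $a_0$ has a nonstationary connected type over some base.

Consider all nonstationary connected types $X=[x/B]$ with $x\in\mathrm{dcl}(Ba)$ for some $a\equiv_{B_0}a_0$. The quantity $h(x/B)=h(a/B)-h(a/Bx)$ takes finitely many values, by Lemma B.4. Choose $X$ to minimize it. Let $\varphi(\cdot,y_0)$ divide $X$ into two dense sets, and put $Y=[y_0/B]$.

Call $x,x'\in X$ *twins* if $\varphi(x,\cdot)$ and $\varphi(x',\cdot)$ differ on a negligible part of $Y$. This is a definable equivalence relation. Let $X_1$ be the quotient. We claim that

$$x,x'\text{ twins},\quad y\in Y,\quad x\perp_By,\quad x'\perp_By\quad\Longrightarrow\quad\big(\varphi(x,y)\Leftrightarrow\varphi(x',y)\big).\tag{2}$$

Let $e$ name their twin class, and take $x''$ in it with $x''\perp_{Be}xx'y$. Then $y\perp_Bxx''$ and $y\perp_Bx'x''$. So both truth values equal that of $\varphi(x'',y)$.

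By (2) and (F1), realizations of $\varphi(\cdot,y_0)$ and of its negation that are independent from $y_0$ have images of different types over $By_0$. So $X_1$ is nonstationary.

Suppose that $e\in X_1$ has $0<h(e/C)<h(e/B)$. Add to $C$ the name of its component $Z$. By minimality, $Z$ is stationary. Choose distinct $e,e'\in Z$ with representatives $x,x'$. These are not twins, so $\varphi(x,y)$ and $\varphi(x',y)$ differ for some $y\in Y$ with $y\perp_BCxx'$. Stationarity gives $e\equiv_{Cy}e'$. By (F1), some twin of $x$ is conjugate to $x'$ over $By$, contradicting (2).

Thus $h(e/C)\in\{0,h(e/B)\}$ throughout $X_1$. The relation $h(e'/Be)=0$ is a definable equivalence relation on $X_1$ with small classes. Its quotient is nonstationary by Lemma C.1, and it is free. □

### C.2 The square-root estimates

Write $Z^{(\ell)}$ for the set of $\ell$-tuples of distinct elements of an infinite set $Z$. If $|g|\le1$ and $g$ has mean $\mu$ on $Z$, then

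$$\mathbb E_{z\in Z^{(\ell)}}\prod_{j\le\ell}g(z_j)=(1+o(1))\,\mu^\ell+O(|Z|^{-\ell/4}).\tag{3}$$

To see this, apply inclusion–exclusion over the partitions of the coordinates. A partition with $i$ coordinates in nonsingleton blocks contributes $O(|\mu|^{\ell-i}|Z|^{-i/2})$. Then separate the cases $|\mu|\ge|Z|^{-1/4}$ and $|\mu|<|Z|^{-1/4}$.

Next, let $W$ be a $C$-definable set of basic tuples in the frame, and let $Z$ be $C$-definable. Let $v(a)$ and $f(a,z)$ be constant on types over $C$. For $z\in Z^{(\ell)}$ put

$$S_v(z)=\sum_{a\in W}v(a)\prod_{j\le\ell}f(a,z_j).$$

Let $S_v^*(z)$ be the value of $S_v$ at a fixed representative of $[z/C]$. This is linear in $v$ and constant on types.

The sum defining $S_v$ splits into finitely many sets on which the summand is constant. When $z$ is replaced by its representative, the size of each set changes by $o(\sqrt{\text{size}})$. The Cauchy–Schwarz inequality gives

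$$|S_v(z)-S_v^*(z)|^2\ \le\ o(1)\sum_{a\in W}v(a)^2\prod_{j\le\ell}f(a,z_j)^2.\tag{4}$$

This is where the square-root hypothesis is used.

Given a split pair $(X,Y)$, let $\varphi$ be the indicator of one dense type in $X\times Y$, and let $p$ be its density. Put

$$f=\varphi-p,\qquad\rho=p(1-p).$$

Then $\rho$ is non-negligible. By (F2), every row and column of $f$ has mean $\approx0$ and mean square $\approx\rho$. By Lemma A.2, $\|f\|\approx0$.

**Lemma C.4.** *Let $(X,Y)$ be a split pair over $B$, with $X$ free and $Y$ a type of basic tuples. Then $X^{(\ell)}$ contains more than one type over $B$, for some $\ell$.*

*Proof.* For $x\in X^{(\ell)}$ put $S(x)=\sum_{y\in Y}\prod_jf(x_j,y)$. Take $\ell$ even and large. The column means of $f$ are at most $L^{-\beta}$ in absolute value, for a standard $\beta>0$. So (3) shows that $\mathbb ES$ is negligible.

Put $K(y,y')=\mathbb E_{x\in X}f(x,y)f(x,y')$. Again by (3),

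$$\mathbb ES^2=\sum_{y,y'}\Big((1+o(1))K(y,y')^\ell+O(|X|^{-\ell/4})\Big)\ \ge\ (1-o(1))\,|Y|\rho^\ell.$$

Here we kept only the diagonal terms, since $\ell$ is even, and the total error term is negligible for large $\ell$.

If $X^{(\ell)}$ were a single type, (3) and (4) would put $S$ within mean square distance $o(|Y|\rho^\ell)$ of a constant. This contradicts the two estimates. □

**Lemma C.5.** *There is no split pair $(X,Y)$ in which both members are free and are definable images of sets of basic tuples.*

*Proof.* Suppose there is one, over $B$. Let $s_X(C)$ and $s_Y(C)$ be the numbers of dense types over $C\supseteq B$ in $X$ and $Y$. We show that adding boundedly many elements to any $C$ yields $C'$ with

$$s_Y(C')\ge s_X(C)^2.\tag{5}$$

Add to $C$ the name of a component $T$ of a dense type in $Y$. This name is definable from $C$ and one element of $Y$, and adding it does not lower $s_X$. Let $X_C$ be the union of the dense types in $X$ over the enlarged $C$. Put

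$$K_T(x,x')=\mathbb E_{y\in T}f(x,y)f(x',y).$$

For $x\in X_C$, Lemma A.3(2) gives $K_T(x,x)\approx\rho$. Moreover,

$$\mathbb E_{x,x'\in X}K_T(x,x')^2\le\frac{\|f\|^2\,\|f\|_{HS}^2}{\Pr(T)^2}\le L^{o(1)}\|f\|^2.$$

By freeness, any pair of distinct elements of $X_C$ has a dense type over $C$. On each type, $K_T$ varies by $O(\varepsilon)$. Therefore

$$|K_T(x,x')|\le L^{-\beta}\qquad(x\ne x'\text{ in }X_C),$$

for a standard $\beta>0$ that **does not depend on $C$**.

Let $W$ be the preimage of $X_C$ among the basic tuples, and pull $f$ back to $W$. Let $v$ range over the functions on $W$ that are constant on the preimage of each dense type. They form a space of dimension $s_X(C)$. Form $S_v$ on $T^{(\ell)}$.

Since $|W|\le L^{O(1)}$, we can choose $\ell$, independently of $C$, so that $|W|(L^{-\beta\ell}+|T|^{-\ell/4})$ is negligible. Expand $\mathbb ES_v^2$ using (3). Pairs in $W$ with the same image in $X$ contribute nonnegative terms. All other pairs together contribute a negligible multiple of $\sum_av(a)^2$. Hence

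$$\mathbb ES_v^2\ge(1-o(1))\,\rho^\ell\sum_av(a)^2.$$

On the other hand, (3) and (4) give

$$\mathbb E(S_v-S_v^*)^2\le o(1)\,\rho^\ell\sum_av(a)^2.$$

So $v\mapsto S_v^*$ is injective, and $T^{(\ell)}$ contains at least $s_X(C)$ types over $C$.

By freeness, the entries of every tuple in $T^{(\ell)}$ are independent over $C$. Counting types one coordinate at a time, we find a tuple $y$ of fewer than $\ell$ elements such that $T$ has at least $s_X(C)^{1/\ell}$ dense types over $Cy$.

Add to $C$ a family of $2\ell$ independent conjugates of $y$, and call the result $C'$. Since $T$ is connected over $C$, Lemma A.3(2) shows that every choice of one dense type over each conjugate has a dense intersection. This proves (5).

The same argument applies with $X$ and $Y$ exchanged. Start from a base with $s_X\ge2$ and alternate. After $n$ steps there are at least $2^{2^n}$ types of a fixed sort over a set definable from $O(n)$ real elements. Quantifier elimination allows only $2^{O(n^r)}$. □

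*Proof of Theorem C.1.* Suppose it fails, and take $X$ from Lemma C.3. It has two dense types over some finite set of basic tuples. Lemma C.2 gives a split pair $(X',Y')$ with $X'$ dense in $X$ and $Y'$ a type of basic tuples. By Lemma C.4, some $X'^{(\ell)}$ contains two types.

Suppose there were no split pair inside $X'$. By Lemma C.2, $X'$ would have a unique dense type over any finite subset of itself. By freeness, that type would contain every other element of $X'$. Each $X'^{(\ell)}$ would then be a single type.

So there is a split pair inside $X'$. Its members are not small, so they are dense in $X'$ and free. This contradicts Lemma C.5. □

## D Passing between scales

**Lemma D.1.** *Given $x,y,B$, put $\theta=H(x/B)+H(y/B)-H(xy/B)$. There are $u\in\mathrm{dcl}(Bx)$ and $v\in\mathrm{dcl}(By)$ such that:*

1. *$H(u/B)+H(v/B)=O(\theta+1)$;*
2. *$[xy/Buv]$ contains all but an infinitesimal fraction of $[x/Bu]\times[y/Bv]$;*
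3. *$H(u/B)+H(v/B)-H(uv/B)=\theta+o(1)$.*

*Proof.* Property (3) follows from (2) and the chain rule. Let $L$ be the larger of $|[x/B]|$ and $|[y/B]|$. If $\log L=O(\theta+1)$, take $u=x$ and $v=y$.

Otherwise $L$ is infinite, and $x\perp_By$ at scale $\mathcal O_L$. Use the frame with $B_0=B$, and let $x^\circ,y^\circ$ name the components of $x,y$. By Theorem C.1 and (F1), the product of these components has only one dense type over $Bx^\circ y^\circ$. Thus (2) and (3) hold for $x^\circ,y^\circ$.

Repeat with $x^\circ,y^\circ$ in place of $x,y$. Each step replaces at least one of the two types by a proper $B$-definable quotient. There are finitely many such quotients, so the process stops. Property (2) is preserved under composition, by (F2). □

*Proof of Theorem 3.3.* Work at scale $\mathcal O_{\rm fin}$.

For (1), apply Lemma D.1 with $\theta$ finite. Then $u$ and $v$ have finitely many conjugates over $B$. Since $x'$ lies in the component of $x$, it belongs to $[x/Bu]$. Since $x'\perp_By$, the type $[x'y/Buv]$ occupies a non-infinitesimal fraction of $[x/Bu]\times[y/Bv]$. It must therefore meet $[xy/Buv]$, and so $x'\equiv_{By}x$.

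For (2), by Lemma B.4 it suffices to verify finite weight. Let $x\not\perp_By$, so that $\theta$ is infinite. Lemma D.1 gives $u\in\mathrm{dcl}(Bx)$ and a standard integer $n$ with

$$h(u/B)\le n\,I(x;y/B),\qquad I(u;y/B)\ge I(x;y/B)>0.$$

By inequality (1) of Section B.2, applied to $u$, no $n+1$ conjugates of $y$ over $Bx$ are independent over $B$. □
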